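# Certified Splitting: Learning the MMSE estimator from one incomplete operator without a rank condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariant splitting learns to reconstruct from the measurements of a single incomplete operator. Its guarantee requires a rank condition, and it reaches the minimum mean squared error (MMSE) estimator given only part of the measurements. For a Gaussian operator and a finite group, the condition fails almost surely. We introduce a self-supervised loss that keeps this guarantee when the condition holds and does not need the condition for Gaussian operators. For every shift-invariant distribution on the unit ball of $\mathbb R^n$, one $m\times n$ Gaussian matrix and a fixed noise level, its minimizer is within expected squared distance $\tilde O((n^2/m^3)^{1/10})$ of the MMSE estimator given *all* the measurements. No low-dimensional model is assumed. The result extends to compact groups. It also covers an arbitrary operator once about $\sqrt n$ Gaussian rows are appended, and we show that this order is necessary for learning from finite datasets.

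## 1 Introduction

We consider the linear inverse problem

$$y=Ax+\sigma z, \tag{1}$$

where $x\in\mathbb R^n$ is an unknown signal, $A$ is a known matrix with a non-trivial nullspace, and $z$ is standard Gaussian noise. Supervised training with the squared loss targets the MMSE estimator $\mathbb E\{x\mid y,A\}$. We ask whether this estimator can be learned from samples of $y$ alone, all taken with the same $A$, when the signal distribution is invariant to a group of transformations.

Sechaud et al. (2025) gave a partial answer with equivariant splitting (ES). Their Theorem 1 says that, if a matrix $Q_{A_1}$ attached to a split $A_1$ of the operator is invertible, then ES recovers $\mathbb E\{x\mid y_1,A_1\}$. This leaves two gaps. First, invertibility requires the same split to occur exactly in several transformed copies of $A$, which does not happen in compressive sensing. Second, the estimator recovered ignores the held-out measurements.

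In this work, we close both gaps for Gaussian operators, up to an error that vanishes with the dimension. We add to a splitting loss its worst-case bias over all group orbits, so that it bounds the supervised risk of every reconstructor. The main step is to prove that, for any one reconstructor fixed in advance, the bias can be made small on all orbits simultaneously. The minimizer then competes with the MMSE estimator, with no restriction on the class of reconstructors.

We make three contributions:

1. We define a loss with no tuning parameter whose minimizer is at least as accurate as the estimator in the ES theorem (Proposition 2).
2. We prove that it approaches the full MMSE estimator for one Gaussian operator and any bounded invariant distribution (Theorem 1), and give a finite-sample version (Proposition 3).
3. We prove that exact recovery is impossible in this setting, and give lower bounds on the symmetry and on the number of random rows required (Theorem 3).

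## 2 Related work

**Measurement splitting.** Splitting losses (Yaman et al., 2020) recover conditional means when the operator varies enough across samples (Millard & Chiew, 2023; Daras et al., 2023). Sechaud et al. (2025) obtain this variety from a group, and Tachella & Davies (2026) survey the area. The closest later result we know is that of Walder et al. (2026). They recover a conditional mean exactly under a coverage condition, assuming that the input measurement and the target are jointly invariant. This holds when the input sampling commutes with the group. Like ES, their estimator is conditioned on the input part only. We need neither repeated splits nor commutation.

**Equivariant imaging.** Learning in the nullspace from invariance is due to Chen et al. (2021). Tachella et al. (2023) identify low-dimensional signal sets under conditions on the multiplicities of the group action. They also observe that finitely many incomplete operators cannot identify a general distribution. We show that the MMSE estimator can still be approximated for such distributions.

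**Risk estimation.** Ward (2009) analyzes held-out random measurements as estimates of the reconstruction error, for a fixed signal and finitely many candidates. We need a bound that is uniform over signals, and we combine several known ideas to get it. Our penalty is an instance of weak duality in distributionally robust optimization (Delage & Ye, 2010). Our correction term has the doubly robust form of Robins et al. (1994). The proofs use a decomposition into sparse and flat parts, as in Krahmer & Ward (2011), a quadratic offset, as in Liang et al. (2015), and sample amplification through a sufficient statistic, as in Axelrod et al. (2022).

## 3 Background

Let $\mathcal G$ be a compact group acting continuously on $\mathbb R^n$ by orthogonal matrices $T_g$. Expectations over $g$ use the Haar probability measure. We write $\mathbb B$ for the closed unit ball, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the Euclidean or operator norm, the Frobenius norm and the nuclear norm. For fixed $A$, a reconstructor is a measurable map $F$ from measurements to $\mathbb B$, with supervised risk

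$$R(F)=\mathbb E_{x,y}\|F(y)-x\|^2 .$$

### 3.1 Equivariant splitting

ES draws $g$ and a row-selection matrix $M$, sets $y_1=My$ and $A_1=MAT_g$, and minimizes the expectation of $\|AT_gf(y_1,A_1)-y\|^2$. Its guarantee is as follows. If $\sigma=0$, the signal distribution is invariant, and

$$Q_{A_1}=\mathbb E_{g\mid A_1}\{(AT_g)^\top AT_g\}$$

is invertible, then the minimizer satisfies $f(y_1,A_1)=\mathbb E\{x\mid y_1,A_1\}$.

### 3.2 Failure of the rank condition

**Proposition 1.** *Let $\mathcal G$ be finite and let $A$ be an $m\times n$ standard Gaussian matrix with $m<n$. Almost surely, $Q_{A_1}$ has rank $m$ for every non-empty split. Moreover, any minimizer of the ES loss can be changed into another minimizer whose reconstructions from splits of $A$ have risk at least $(1-m/n)\,\mathbb E\|x\|^2$ on average over $A$.*

A guarantee for all minimizers therefore requires a different loss.

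## 4 Method

**Assumption 1.** The signal distribution $\mu$ is supported in $\mathbb B$ and is invariant under every $T_g$.

**Assumption 2.** The operator $A$ stacks an arbitrary deterministic matrix $A_0$, possibly empty, and an $m\times n$ matrix $B$ with independent $\mathcal N(0,1)$ entries. The matrix $B$ is drawn once and used for all training and test signals, and $\mu$ does not depend on it. We take $n\ge3$, $1\le m\le n$ and $0<\sigma\le1$.

Compressive sensing is the case where $A_0$ is empty. We write $y=(y_0,y_B)$. For $k\ge0$, let $\mathrm{mmse}(k)$ be the minimum supervised risk with $A_0$ and $k$ Gaussian rows, averaged over those rows. If the complex irreducible components of the action have dimensions $d_j$ and multiplicities $c_j$, we set

$$\kappa=\max\Big\{1,\max_j \frac{c_j}{d_j}\Big\},\qquad L=\log\frac{n+\|A_0\|}{\sigma}.$$

For a group of pixel permutations, $\kappa$ is the number of pixel orbits. Indeed $c_j\le d_j\,\mathbb E_g\operatorname{tr}T_g$, with equality for the trivial component. For circular shifts of grayscale images, $\kappa=1$. The letters $C,C_0,C_1$ denote absolute constants, and $C$ may change between lines.

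Section 4.1 gives the loss and the main theorem. Section 4.2 gives the construction behind it, and Section 4.3 treats finite datasets. Proofs are in Appendix A.

### 4.1 Proposed loss

For $x\in\mathbb B$, let $\mathbb E^x$ denote expectation over $u=T_gx$ and $y=Au+\sigma z$. We learn a reconstructor $F$ jointly with a *surrogate* $\ell$, a measurable real function of $y$ with at most quadratic growth. The bias of the surrogate on the orbit of $x$ is

$$\Delta_{F,\ell}(x)=\mathbb E^x\big\{\|F(y)\|^2-2\langle F(y),u\rangle-\ell(y)\big\}.$$

The *certified splitting* loss is

$$\mathcal L_{\rm CS}(y,A,F,\ell)=\ell(y)+\sup_{x\in\mathbb B}\Delta_{F,\ell}(x). \tag{2}$$

The supremum does not involve $\mu$, so the loss uses no ground truth. Put $J(F,\ell)=\mathbb E_y\mathcal L_{\rm CS}+\mathbb E\|x\|^2$. By invariance, $\mathbb E_{x\sim\mu}\mathbb E^x$ is expectation under the model (1). Hence

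$$J(F,\ell)-R(F)=\sup_{x\in\mathbb B}\Delta_{F,\ell}(x)-\mathbb E_{x\sim\mu}\Delta_{F,\ell}(x)\ \ge 0. \tag{3}$$

Let $(\hat F,\hat\ell)$ minimize $\mathbb E_y\mathcal L_{\rm CS}$. By (3),

$$R(\hat F)\le J(F,\ell)\quad\text{for every pair }(F,\ell). \tag{4}$$

If the infimum is not attained, take a pair within any positive tolerance of it and add that tolerance to the bounds below.

We first check that the ES guarantee is retained.

**Proposition 2.** *Let Assumption 1 hold, let $\sigma=0$, and let $A$ be any matrix. If $Q_{A_1}$ is invertible, then $R(\hat F)\le\mathbb E\|x-\mathbb E\{x\mid A_1x\}\|^2$.*

Our main result has no rank condition.

**Theorem 1.** *Under Assumptions 1 and 2, the following hold.*

1. *For every integer $1\le b\le m$,*
$$\mathbb E_B R(\hat F)\le \mathrm{mmse}(m-b)+C\Big(\frac{\kappa nL^2}{bm}\Big)^{1/4}.$$
2. *The distance to the MMSE estimator given all measurements satisfies*
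$$\mathcal E_m:=\mathbb E_{B,y}\big\|\hat F(y)-\mathbb E\{x\mid y,A\}\big\|^2\le C\Big(\frac{\kappa nL^2}{\sigma^2m^{3/2}}\Big)^{1/5}.$$
3. *For every integer $1\le k\le n/2$,*
$$\frac1k\sum_{m=k+1}^{2k}\mathcal E_m\le C\Big(\frac{\kappa nL^2}{k^2}\Big)^{1/5}.$$

Consider compressive sensing with shifts and fixed noise. Part 2 gives a vanishing error once $m\gg n^{2/3}\log^{4/3}n$, and the rate $\tilde O(n^{-1/10})$ at any fixed sampling ratio. Part 3 gives $\tilde O(n^{-1/5})$ on average over such ratios. It depends only logarithmically on $\sigma$, so its bound still vanishes for $\sigma=\exp(-n^c)$ with $c<1/2$.

Taking $b=m$ gives a statement about any operator, such as an MRI, CT or inpainting operator.

**Corollary 1.** *If $m\ge CL\sqrt{\kappa n}/\delta^2$, then $\mathbb E_BR(\hat F)$ exceeds the optimal supervised risk for $A_0$ by at most $\delta$.*

### 4.2 A surrogate with uniformly small bias

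By (4), it suffices to exhibit one good pair $(F,\ell)$. Fix $b$ and set

$$\epsilon=\Big(\frac{\kappa nL^2}{bm}\Big)^{1/4},\qquad \tau=\epsilon\sqrt{\frac b{nL}} .$$

**Splits.** Let $I$ be a uniformly random set of $b$ rows of $B$. Let $(y_2,A_2)$ consist of these rows and their measurements, and let $(y_1,A_1)$ be all the others, including $A_0$. A *split reconstructor* is a measurable map $f(y_1,A_1)\in\mathbb B$. We write $f_I$ for its value on the split $I$, and $\bar f(y)=\mathbb E_If_I$.

**Pilot estimate.** For $v\in\mathbb R^n$ define

$$\Sigma_v=\mathbb E_g\{T_gvv^\top T_g^\top\},\qquad S(v)=\varphi(\Sigma_v)v,$$

where $\varphi(c)=1-\tau/\sqrt c$ for $c>\tau^2$ and $\varphi(c)=0$ otherwise. For shifts, $S$ is soft thresholding in the Fourier basis. Let $\tilde S(v)=S(v)$ if $\Sigma_v$ has at most $4/\tau^2$ eigenvalues above $\tau^2$, counted with multiplicity, and let $\tilde S(v)=0$ otherwise. The pilot is

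$$\tilde x=\tilde S(B^\top y_B/m).$$

**Surrogate.** We use the held-out rows to estimate the correlation between the reconstruction and the part of the signal that the pilot misses:

$$\ell_f(y)=\|\bar f\|^2-2\langle\bar f,\tilde x\rangle-\frac2b\,\mathbb E_I\langle A_2f_I,\,y_2-A_2\tilde x\rangle+\frac\epsilon b\,\mathbb E_I\|A_2f_I\|^2 .$$

Let $H_I=A_2^\top A_2/b-\mathrm{Id}$. Since $f_I$ is independent of the noise in $y_2$,

$$\Delta_{\bar f,\ell_f}(x)=2D(x)-\epsilon q(x), \tag{5}$$

where

$$D(x)=\mathbb E^x\mathbb E_I\langle f_I,H_I(u-\tilde x)\rangle,\qquad q(x)=\frac1b\,\mathbb E^x\mathbb E_I\|A_2f_I\|^2 .$$

**Theorem 2.** *Let Assumption 2 hold, let $\epsilon\le1$, and fix a split reconstructor $f$ before drawing $B$. With probability at least $1-Ce^{-\sqrt m/2}$,*

$$2|D(x)|\le\epsilon q(x)+C\epsilon\qquad\text{for all }x\in\mathbb B .$$

The usual concentration bound for $b$ held-out rows is too weak for a union bound over $\mathbb B$. Averaging over an orbit whose second moment is at most $\tau^2\mathrm{Id}$ multiplies its exponent by about $\tau^{-2}$. The pilot removes the few directions in which the second moment is larger.

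### 4.3 Finite datasets

**Proposition 3.** *Let Assumptions 1 and 2 hold, and let $\mathcal F$ be a finite class of split reconstructors fixed before drawing $B$. Given $N$ measurement vectors that are independent conditionally on $B$, choose $f\in\mathcal F$ to minimize the empirical mean of $\mathcal L_{\rm CS}(y,A,\bar f,\ell_f)$, and set $\hat F_N=\bar f$. Then*

$$\mathbb E R(\hat F_N)\le\min_{f\in\mathcal F}\mathbb E_BR(\bar f)+C\epsilon+C\,\frac nb\sqrt{\frac{\log(2|\mathcal F|)}N}.$$

The size of the class is thus limited by the number of training samples, and not by the number of rows of the operator.

## 5 Lower bounds

A learning method is any procedure that knows $A$, $\sigma$ and the group action, and builds a reconstructor from measurement data.

**Theorem 3.**

1. *Let $\mathcal G$ be a permutation group and $A=B$, with $m<n$. Almost surely, there are two distributions satisfying Assumption 1 with the same law of $y$ and different MMSE estimators.*
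2. *Let $\mathcal G$ be a permutation group with $\kappa$ pixel orbits and $A=B$. For every method, even one given the law of $y$, some $\mu$ satisfying Assumption 1 has $\mathrm{mmse}(m)=0$ while the method has expected risk at least $1-m/\kappa$.*
3. *Let $\mathcal G$ be the circular shifts of three-channel $d\times d$ images, so that $n=3d^2$ and $\kappa=3$. Let $\sigma=1$ and $m\le d/2$. For every $N\ge1$ there is an $A_0$ with $\|A_0\|\le10^4nN$ such that every method using $N$ samples has expected risk at least $\mathrm{mmse}(0)+1/5$ for some $\mu$ satisfying Assumption 1.*

By part 1, no loss is exact for all invariant distributions. For permutation groups and $m$ proportional to $n$, the average error in Theorem 1(3) vanishes when $\kappa=o(n/L^2)$, whereas part 2 rules out learning when $\kappa\ge2m$. Part 3 shows that the order $\sqrt n$, which suffices in Proposition 3 with $b=m$, is optimal up to a logarithm for datasets of polynomial size.

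## 6 Conclusion

One Gaussian operator and shift invariance suffice to approach the supervised MMSE estimator for any bounded distribution. The results are statistical: we do not give an efficient algorithm for the supremum in (2), and we report no experiments. We do not claim that the error exponents are optimal. It remains open whether a single random mask, with no Gaussian rows, admits a similar guarantee.

## A Proofs

Throughout, $\xi$ is a standard Gaussian vector in $\mathbb R^n$. We use four published facts.

- **(F1)** Singular value soft thresholding is the proximal map of a multiple of the nuclear norm (Cai et al., 2010, Theorem 2.1), and is therefore firmly nonexpansive.
- **(F2)** Let $X_i$ be $d_1\times d_2$ matrices and $V=\max\{\|\sum X_iX_i^\top\|,\|\sum X_i^\top X_i\|\}$. Then $\mathbb E\|\sum\xi_iX_i\|\le\sqrt{2V\log(d_1+d_2)}$ (Tropp, 2015, Theorem 4.1.1).
- **(F3)** For a symmetric set $\mathcal V\subset\mathbb B$, with probability at least $1-2e^{-t^2}$ (Liaw et al., 2017),
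$$\sup_{v\in\mathcal V}\big|\|Bv\|-\sqrt m\|v\|\big|\le C\Big(\mathbb E\sup_{v\in\mathcal V}\langle\xi,v\rangle+t\Big).$$
- **(F4)** A 1-Lipschitz function of a standard Gaussian vector has variance at most 1, and exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. The vector is farther than $t$ from a given set of probability at least $1/2$ with probability at most $e^{-t^2/2}$ (Boucheron et al., 2013).

### A.1 The rank condition

**Proof of Proposition 1.** Let $a_i$ be the rows of $A$. Almost surely, $T_g^\top a_i=T_h^\top a_j$ only if $i=j$ and $T_g=T_h$. Thus $A_1$ determines $T_g$, and $Q_{A_1}=(AT_g)^\top AT_g$ has rank $m$.

Projecting $f(y_1,A_1)$ onto the row space of $AT_g$ leaves the loss unchanged. Reconstructions from splits of $A$ then miss the component of $x$ in $\ker A$, whose mean squared norm is $(1-m/n)\mathbb E\|x\|^2$. ∎

**Proof of Proposition 2.** Draw $(g,M)$ from its conditional law given $MAT_g=A_1$, independently of the signal. Let $h(y_1)=\mathbb E\{x\mid A_1x=y_1\}\in\mathbb B$, and set

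$$F(y)=\mathbb E_{g,M}T_gh(My),\qquad \ell(y)=\|F(y)\|^2-2\,\mathbb E_{g,M}\langle AT_gQ_{A_1}^{-1}h(My),y\rangle .$$

If $u$ is uniform on an orbit, then $u'=T_g^{-1}u$ is uniform on that orbit and independent of $(g,M)$. Also $y=AT_gu'$ and $My=A_1u'$. Therefore

$$\mathbb E\langle AT_gQ_{A_1}^{-1}h(My),y\rangle=\mathbb E\langle h(A_1u'),u'\rangle=\mathbb E\langle F(y),u\rangle .$$

So $\Delta_{F,\ell}\equiv0$, and (3) and (4) give $R(\hat F)\le R(F)$. Jensen's inequality and invariance give $R(F)\le\mathbb E\|h(A_1x)-x\|^2$. ∎

### A.2 The pilot estimate

In Sections A.2 and A.3 we assume $\epsilon\le1$. The definitions and $b\le m\le n$ give

$$\epsilon\ge m^{-1/4}\ge e^{-L},\qquad \sqrt{\kappa L}/\tau=\epsilon\sqrt m,\qquad \tau^2nL/b=\epsilon^2. \tag{6}$$

Call an event *likely* if it fails with probability at most $Ce^{-\sqrt m/2}$. By (6), this is at most $C\epsilon$. Fix an $e^{-3L}$-net $\mathcal N\subset\mathbb B$ with $|\mathcal N|\le(3e^{3L})^n\le e^{5nL}$.

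Let $\mathcal H\subset L^2(\mathcal G)$ be the span of the entries of $g\mapsto T_g$, which has dimension at most $n^2$. Define $O_v:\mathcal H\to\mathbb R^n$ by $O_v\phi=\mathbb E_g\{\phi(g)T_gv\}$. Then $O_vO_v^\top=\Sigma_v$, so $v\mapsto O_v$ is a linear isometry for the Frobenius norm. The matrix $\Sigma_v$ commutes with every $T_g$ and is constant on orbits. If $P$ commutes with every $T_g$, then $O_{Pv}=PO_v$. In particular, $O_{S(v)}$ is the singular value soft thresholding of $O_v$ at level $\tau$.

Define the symmetric convex set and the associated norm

$$\mathcal V=\{v\in\mathbb B:\|O_v\|_*\le3/\tau\},\qquad \|e\|_{\mathcal V}=\sup_{v\in\mathcal V}\langle e,v\rangle\le\|e\| .$$

**Lemma 1.** *The map $S$ is equivariant, and $r(x)=x-S(x)$ is 1-Lipschitz. For $x\in\mathbb B$ and $r=r(x)$:*

1. *$S(x)\in\mathcal V$, $\|r\|\le1$, $\Sigma_r\preceq\tau^2\mathrm{Id}$ and $\Sigma_r^{1/2}\mathbb B\subset\tau\mathcal V$.*
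2. *$\tilde S(v)-S(x)\in\|v-x\|_{\mathcal V}\,\mathcal V$ for every $v\in\mathbb R^n$.*
3. *$\mathbb E\|\xi\|_{\mathcal V}^2\le C\epsilon^2m$.*

*Proof.* Equivariance follows from the properties of $\Sigma_v$. By (F1),

$$\|S(v)-S(x)\|^2\le\langle v-x,S(v)-S(x)\rangle, \tag{7}$$

which also implies that $r$ is 1-Lipschitz.

(1) At most $\tau^{-2}$ singular values of $O_x$ exceed $\tau$. Hence $O_{S(x)}$ has rank at most $\tau^{-2}$, Frobenius norm at most 1, and nuclear norm at most $1/\tau$. The singular values of $O_r$ are those of $O_x$ capped at $\tau$, which gives the next two claims. For $v\in\mathbb B$, we have $\|\Sigma_r^{1/2}v\|\le\tau$ and $\|\Sigma_r^{1/2}O_v\|_*\le\|\Sigma_r^{1/2}\|_F\|O_v\|_F\le1$, which gives the last one.

(2) Let $k$ be the rank of $O_{S(v)}$, and let $\delta=\tilde S(v)-S(x)$. If $k\le4/\tau^2$, then $O_\delta$ has rank at most $5/\tau^2$, so $\delta\in\|\delta\|\mathcal V$. Then (7) gives $\|\delta\|\le\|v-x\|_{\mathcal V}$.

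If $k>4/\tau^2$, let $P$ equal $\Sigma_v^{-1/2}$ on the eigenspaces with eigenvalue above $\tau^2$, and zero on the others. The operator $O_{Pv}$ has $k$ non-zero singular values, all equal to 1, and $\langle v,Pv\rangle=\operatorname{tr}(P\Sigma_v)\ge k\tau$. Thus $w=2Pv/(k\tau)$ lies in $\mathcal V$ and $\langle v-x,w\rangle\ge1$. So $\|v-x\|_{\mathcal V}\ge1$, while $\delta=-S(x)\in\mathcal V$.

(3) By trace duality, $\|\xi\|_{\mathcal V}\le(3/\tau)\|O_\xi\|$. For the standard basis $(e_i)$, we have $\sum_iO_{e_i}O_{e_i}^\top=\mathrm{Id}$. The operator $\sum_iO_{e_i}^\top O_{e_i}$ has kernel $\operatorname{tr}T_{h^{-1}g}=\sum_jc_j\chi_j(h^{-1}g)$, where $\chi_j$ are the irreducible characters. By Schur orthogonality, the kernels $d_j\chi_j(h^{-1}g)$ define mutually orthogonal projections, so this operator has norm at most $\kappa$. By (F2) and (6), $\mathbb E\|\xi\|_{\mathcal V}\le C\sqrt{\kappa L}/\tau=C\epsilon\sqrt m$. The variance bound in (F4) completes the proof. ∎

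**Lemma 2.** *It is likely that $\|B\|\le3\sqrt n$, that $\sup_{v\in\mathcal V}\|Bv\|\le C_0\sqrt m$, and that*

$$\sup_{x\in\mathbb B}\mathbb E^x\|B^\top y_B/m-u\|_{\mathcal V}^2\le C\epsilon^2 .$$

*Proof.* The first claim follows from the standard bound $\mathbb E\|B\|\le\sqrt m+\sqrt n$ and (F4).

Let $H=B^\top B/m-\mathrm{Id}$, and let $\Omega$ be the event in (F3) with $t=2\epsilon\sqrt m$. It is likely and has probability at least $3/4$. On $\Omega$, Lemma 1(3) shows that every $v\in\mathcal V$ satisfies $\|Bv\|\le C_0\sqrt m$ and $|v^\top Hv|\le C\epsilon$. By polarization, $\|Hv\|_{\mathcal V}\le C\epsilon$ for $v\in\mathcal V$. With $r=r(x)$, write

$$B^\top y_B/m-u=HS(u)+\sigma B^\top z_B/m+HT_gr .$$

On $\Omega$, the first term has $\mathcal V$-norm at most $C\epsilon$.

For the second term, $(\mathbb E_z\|B^\top z_B\|_{\mathcal V}^2)^{1/2}$ is a seminorm in $B$ bounded by $\|B\|_F$. Its mean square is $m\,\mathbb E\|\xi\|_{\mathcal V}^2\le C\epsilon^2m^2$. By (F4), it is likely at most $C\epsilon m$.

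For the third term, fix $x\in\mathcal N$ and set $\Phi(B)=(\mathbb E_g\|HT_gr\|_{\mathcal V}^2)^{1/2}$. For a unit vector $v$, the vector $Hv$ has the law of

$$(\zeta/m-1)v+(\sqrt\zeta/m)(\xi-\langle\xi,v\rangle v),$$

with $\zeta\sim\chi_m^2$ independent of $\xi$. Lemma 1(3) gives $\mathbb E\Phi^2\le C\epsilon^2$. By Markov's inequality, $\Omega_x=\{B\in\Omega:\Phi(B)\le C_1\epsilon\}$ has probability at least $1/2$.

Take $B,B'\in\Omega$ and $E=B-B'$, so that $B^\top B-B'^\top B'=B^\top E+E^\top B'$. By Lemma 1(1),

$$\mathbb E_g\|B^\top ET_gr\|_{\mathcal V}^2\le C_0^2m\operatorname{tr}(E\Sigma_rE^\top)\le C_0^2m\tau^2\|E\|_F^2,$$

$$\mathbb E_g\|E^\top B'T_gr\|^2\le\|E\|_F^2\,\|B'\Sigma_r^{1/2}\|^2\le C_0^2m\tau^2\|E\|_F^2 .$$

So $\Phi$ is $2C_0\tau/\sqrt m$-Lipschitz on $\Omega$. By (F4), $B$ is within Frobenius distance $\sqrt{12nL}$ of $\Omega_x$, except with probability $e^{-6nL}$. In that case, if $B\in\Omega$,

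$$\Phi(B)\le C_1\epsilon+C\tau\sqrt{nL/m}\le C\epsilon .$$

A union bound covers $\mathcal N$. When $\|B\|\le3\sqrt n$, the quantity $\Phi$ is $9n$-Lipschitz in $x$, which extends the bound to $\mathbb B$. ∎

### A.3 The uniform bias bound

**Lemma 3.** *Let $W$ be symmetric and $K\succeq0$. Suppose that $\|W\|_F\le\tau$ and $|v^\top Wv|\le\tau\|v\|\sqrt{v^\top Kv}$ for all $v$. Let $a_1,\dots,a_b$ be independent standard Gaussian vectors, and let $\gamma,t>0$. With probability at least $1-2e^{-t}$,*

$$\Big|\frac1b\sum_ia_i^\top Wa_i-\operatorname{tr}W\Big|\le\frac\gamma b\sum_ia_i^\top Ka_i+\gamma+\frac{8\tau^2t}{b\gamma}.$$

*Proof.* Put $s=\gamma/(8\tau^2)$, $P=\mathrm{Id}+2s\gamma K$ and $\tilde W=P^{-1/2}WP^{-1/2}$. For a unit vector $w$, the vector $v=P^{-1/2}w$ satisfies $\|v\|\le1$ and $v^\top Kv\le1/(2s\gamma)$. Hence $\|2s\tilde W\|\le\tau\sqrt{2s/\gamma}=1/2$. Also $\|\tilde W\|_F\le\tau$. Using $-\log(1-c)\le c+c^2$ for $|c|\le1/2$,

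$$\begin{aligned}\log\mathbb Ee^{s\,a_1^\top(W-\gamma K)a_1}&=-\tfrac12\log\det P-\tfrac12\log\det(\mathrm{Id}-2s\tilde W)\\&\le-\tfrac12\log\det P+s\operatorname{tr}\tilde W+2s^2\tau^2 .\end{aligned}$$

Since $(1-1/c)^2\le\log c$ for $c\ge1$,

$$\operatorname{tr}\tilde W-\operatorname{tr}W\le\tau\|\mathrm{Id}-P^{-1}\|_F\le\tau\sqrt{\log\det P}.$$

As $s\tau\sqrt c-c/2\le s^2\tau^2/2$ for $c\ge0$, the logarithmic moment is at most $s\operatorname{tr}W+3s^2\tau^2$. Chernoff's bound gives the upper tail with remainder $3s\tau^2+t/(bs)\le\gamma+8\tau^2t/(b\gamma)$. The lower tail follows by replacing $W$ with $-W$. ∎

**Proof of Theorem 2.** Since $u-\tilde x=T_gr(x)+(S(u)-\tilde x)$, we have $D=D_1+D_2$, where

$$D_1(x)=\mathbb E^x\mathbb E_I\langle f_I,H_IT_gr(x)\rangle,\qquad D_2(x)=\mathbb E^x\mathbb E_I\langle f_I,H_I(S(u)-\tilde x)\rangle .$$

*The term $D_1$.* Fix $x\in\mathcal N$ and $I$, and condition on $A_1$. The matrices

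$$X=\mathbb E^x\{T_gr(x)f_I^\top\},\qquad K=\mathbb E^x\{f_If_I^\top\}$$

do not depend on $A_2$. By Cauchy–Schwarz and Lemma 1(1), $|v^\top Xw|\le\tau\|v\|\sqrt{w^\top Kw}$ for all $v,w$. In particular $\|X\|_F^2\le\tau^2\operatorname{tr}K\le\tau^2$. Thus Lemma 3 applies to $W=(X+X^\top)/2$ and the rows of $A_2$. With $\gamma=\epsilon/4$ and $t=7nL$, it gives, by (6),

$$\big|\mathbb E^x\langle f_I,H_IT_gr(x)\rangle\big|\le\frac\epsilon{4b}\,\mathbb E^x\|A_2f_I\|^2+C\epsilon .$$

There are at most $2^me^{5nL}$ pairs $(x,I)$, so it is likely that this holds for all of them. Averaging over $I$ gives, on $\mathcal N$,

$$|D_1(x)|\le\tfrac\epsilon4q(x)+C\epsilon. \tag{8}$$

From now on, work also on the event of Lemma 2. The integrands of $D_1$ and $q$ are bounded by $9n$. For fixed $g$, the laws of $y$ under $x$ and $x'$ differ in total variation by at most $\|A\|\|x-x'\|/\sigma\le3e^L\|x-x'\|$. Since $r$ is 1-Lipschitz and $\|H_I\|\le 9n$, both $D_1$ and $q$ are $Ce^{2L}$-Lipschitz. This uses no regularity of $f$. Moving to the nearest point of $\mathcal N$ costs at most $Ce^{-L}\le C\epsilon$, so (8) holds on $\mathbb B$.

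*The term $D_2$.* Let $\delta=S(u)-\tilde x$ and $\eta=\|B^\top y_B/m-u\|_{\mathcal V}$. Lemma 1(2) gives $\delta\in\eta\mathcal V$. Because $\delta$ does not depend on $I$,

$$\mathbb E_I\|A_2\delta\|^2/b=\|B\delta\|^2/m\le C_0^2\eta^2 .$$

Cauchy–Schwarz and Lemma 2 now give

$$|D_2(x)|\le\big(C_0\sqrt{q(x)}+1\big)(\mathbb E^x\eta^2)^{1/2}\le\tfrac\epsilon4q(x)+C\epsilon .$$

Adding this to (8) proves the theorem. ∎

### A.4 The main theorem

**Lemma 4.** *If $m-b\ge6$, then*

$$\mathrm{mmse}(m-b)\le\mathrm{mmse}(m)+b\,(3+\sigma^{-2})\sqrt{\frac2{m-b-5}} .$$

*Proof.* Let $F^*(y_0,y_B,B)$ be the MMSE estimator with $m$ Gaussian rows. By Bayes' formula, it is defined everywhere and is unchanged by $(y_B,B)\mapsto(Uy_B,UB)$ for orthogonal $U$. Given only $k=m-b$ rows, append $b$ independent Gaussian rows, set their measurements to zero, and apply $F^*$. We compare this padded experiment with the true one.

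Condition on $y_0$ and on $x=\rho\theta$, where $\|\theta\|=1$ and $0\le\rho\le1$. Form the $m\times2$ matrix $Y=[B\theta,\ (y_B-\rho B\theta)/\sigma]$. In both experiments, $B(\mathrm{Id}-\theta\theta^\top)$ is independent of $Y$ and has the same law, which is invariant under left multiplication by $U$. The expected squared error given $Y$ is therefore the same function of $Y^\top Y$ in both, with values in $[0,4]$.

In both experiments $Y^\top Y=W+Z$, where $W$ is a $2\times2$ standard Wishart matrix with $k$ degrees of freedom, and $Z\succeq0$ is independent of $W$. The mean of $\operatorname{tr}Z$ is $2b$ in the true experiment and at most $b(1+\sigma^{-2})$ in the padded one.

The Wishart density $\pi(W)\propto(\det W)^{(k-3)/2}e^{-\operatorname{tr}W/2}$, extended by zero, is continuously differentiable for $k\ge6$. For a unit vector $v$, its derivative in the direction $vv^\top$ is

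$$\tfrac12\,\pi(W)\big((k-3)v^\top W^{-1}v-1\big).$$

Since $1/(v^\top W^{-1}v)\sim\chi^2_{k-1}$, the last factor has mean zero and variance $2/(k-5)$. Diagonalizing $Z$ and integrating along the segment from $0$ to $Z$ gives, for fixed $Z\succeq0$,

$$\mathrm{TV}(W+Z,W)\le\frac{\operatorname{tr}Z}4\sqrt{\frac2{k-5}} .$$

Apply this to both experiments, average over $Z$, and multiply the sum by 4. ∎

**Proof of Theorem 1.** All risks are at most 4, so each bound is trivial unless its error term is small.

(1) Assume $\epsilon\le1$ and fix a split reconstructor $f$. On the event of Theorem 2, (5) gives

$$-2\epsilon q(x)-C\epsilon\le\Delta_{\bar f,\ell_f}(x)\le C\epsilon\qquad\text{for all }x\in\mathbb B .$$

By (3),

$$J(\bar f,\ell_f)\le R(\bar f)+C\epsilon+2\epsilon\,\mathbb E_{x\sim\mu}q(x). \tag{9}$$

Since $A_2$ is independent of $f_I$, we have $\mathbb E_Bq(x)\le1$. Use (4) and (9) on this event, and $R(\hat F)\le4$ on its complement. This yields

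$$\mathbb E_BR(\hat F)\le\mathbb E_BR(\bar f)+C\epsilon .$$

Choose $f(y_1,A_1)=\mathbb E\{x\mid y_1,A_1\}$. As a function, it is determined by $\mu$ and $\sigma$, so it is fixed before $B$ is drawn. Jensen's inequality gives $\mathbb E_BR(\bar f)\le\mathrm{mmse}(m-b)$.

(2) By orthogonality, $\mathcal E_m=\mathbb E_BR(\hat F)-\mathrm{mmse}(m)$. Let $\Theta=(\kappa nL^2/(\sigma^2m^{3/2}))^{1/5}$, and assume $\Theta\le1/2$. Then $1/(\sigma^2\sqrt m)\le\Theta^5$, so $m\ge1024$. Take $b=\lceil\Theta\sigma^2\sqrt m\rceil\le\sqrt m$. This gives $\epsilon\le\Theta$, and Lemma 4 gives

$$\mathrm{mmse}(m-b)-\mathrm{mmse}(m)\le\frac{Cb}{\sigma^2\sqrt m}\le C(\Theta+\Theta^5).$$

Part 1 now gives the claim.

(3) Let $\Theta=(\kappa nL^2/k^2)^{1/5}$, assume $\Theta\le1$, and take $b=\lceil k\Theta\rceil\le k$. For $k<m\le2k$ we have $\epsilon\le\Theta$. The sequence $\mathrm{mmse}(\cdot)$ is non-increasing with values in $[0,1]$, so

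$$\sum_{m=k+1}^{2k}\big(\mathrm{mmse}(m-b)-\mathrm{mmse}(m)\big)\le b\le2k\Theta .$$

Averaging part 1 over $m$ completes the proof. ∎

**Proof of Proposition 3.** Assume $\epsilon\le1$, and let $f^\circ$ minimize $\mathbb E_BR(\bar f)$ over $\mathcal F$. Work on the events of Lemma 2 and of Theorem 2 for $f^\circ$. For every $f$,

$$|\ell_f(y)|\le1+2\|\tilde x\|+6\sqrt{n/b}\;\|y_B-B\tilde x\|/\sqrt m+9n/b .$$

With $\eta$ as in the proof of Theorem 2, we have $\tilde x\in(1+\eta)\mathcal V$. By Lemma 2, the right side therefore has $L^2$ norm at most $Cn/b$.

Symmetrization and the maximal inequality for finitely many Rademacher sums bound the expected largest deviation between the empirical and true means of $\ell_f$ by $C(n/b)\sqrt{\log(2|\mathcal F|)/N}$. The supremum in (2) does not depend on the samples. Hence, by (3), $R(\hat F_N)$ is at most $J(\bar f^\circ,\ell_{f^\circ})$ plus twice the largest deviation. Apply (9) and average over $B$ as before. ∎

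### A.5 Lower bounds

**Proof of Theorem 3.** (1) We differentiate the characteristic function obstruction of Tachella et al. (2023). Let $\mathcal T$ be the set of distinct matrices $T_g$. A permutation matrix $T\ne\mathrm{Id}$ is not scalar, so almost surely it does not preserve $\ker B$. Choose a non-zero $w\in\ker B$ with $Tw\notin\ker B$ for all $T\in\mathcal T\setminus\{\mathrm{Id}\}$.

Let $\psi$ be smooth, radial, supported in $\mathbb B$ and of integral 1, and let $h=\big(\prod_{T\in\mathcal T}\partial_{Tw}\big)\psi$. This function is invariant, and its Fourier transform is a non-zero multiple of

$$\hat\psi(\omega)\prod_{T\in\mathcal T}\langle Tw,\omega\rangle .$$

The transform vanishes on the row space of $B$. For small $t>0$, the functions $\mathbf 1_{\mathbb B}/\mathrm{vol}(\mathbb B)\pm th$ are thus invariant probability densities with the same law of $y$.

At a generic small $\omega=B^\top v$, the gradient of the transform is a non-zero multiple of $w$. Hence $\mathbb E\{xe^{i\langle v,y\rangle}\}$ differs between the two distributions, and so does $\mathbb E\{x\mid y\}$.

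(2) The vectors fixed by $\mathcal G$ form a space $V$ of dimension $\kappa$. Draw $v$ uniformly from its unit sphere and let $\mu$ be the point mass at $v$, so that $\mathrm{mmse}(m)=0$. The data depend on $v$ only through $Bv$. Given $B$ and $Bv$, the component of $v$ in $V\cap\ker B$ has a symmetric law. Every estimate therefore has mean squared error at least the mean squared norm of that component, which is at least $1-m/\kappa$. Some fixed $v$ has at least this expected risk.

(3) Put $t=1/(100d\sqrt{N+1})$, index pixels by $\mathbb Z_d^2$, and let $(Zv)_i=v_{i+1}$. For an orthogonal $d\times d$ matrix $U$, define $\mu_U$ as follows. Draw $w$ uniformly from the unit sphere of $\mathbb R^d$ and, independently, $h$ uniformly from $\mathbb Z_d$. Set $v=U^\top w$ and form the three channels

$$x^{(1)}_{ij}=\frac{v_i}{\sqrt{2d}},\qquad x^{(2)}_{ij}=t\,(UZ^iv)_{j+h},\qquad x^{(3)}_{ij}=t\,\mathbf 1\{j+h=0\}.$$

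Then $\|x\|^2=1/2+2t^2d\le1$. A vertical shift replaces $v$ by $Zv$, and a horizontal shift replaces $h$ by $h+1$. So $\mu_U$ is invariant.

Let $A_0$ read row $i=0$ of channels 2 and 3 with gain $t^{-2}\le10^4nN$. Then $ty_0$ consists of $(w_{j+h})_j$ and $(\mathbf 1\{j+h=0\})_j$, with noise of standard deviation $t$. Knowing $U$, estimate $h$ from the largest entry of the second vector. By Markov's inequality, this fails with probability at most $4t^2d$. Undo the shift in the first vector, apply $U^\top$ to estimate channel 1, set the other channels to zero, and project onto $\mathbb B$. This shows that $\mathrm{mmse}(0)\le19t^2d\le0.002$.

Now draw $U$ from the Haar measure. In all $N$ training measurements and in the test measurement, delete the contribution of channels 2 and 3 to $y_B$. The Kullback–Leibler divergence between the original and modified joint laws of all variables is

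$$(N+1)mt^2d\le10^{-4}/2 .$$

By Pinsker's inequality, the expected risk of any method changes by at most $0.02$.

In the modified experiment, $y_B=B'U^\top w+z_B$ for an $m\times d$ matrix $B'$ determined by $B$. Let $\Pi$ be the orthogonal projection onto $\ker B'$. Replacing $U$ by $U(\mathrm{Id}-2\Pi)$ preserves its conditional law given $B$ and leaves every observation unchanged. It also changes the sign of $\Pi v$ in the test signal. The risk in the modified experiment is therefore at least

$$\tfrac12\,\mathbb E\|\Pi v\|^2\ge\tfrac12(1-m/d)\ge\tfrac14 .$$

For some fixed $U$, the original expected risk is thus at least $0.23\ge\mathrm{mmse}(0)+1/5$. ∎
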